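# Rational Low Rank Time Series as Networks of Stable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary process of dimension $p$ with a rational spectral density of rank $m<p$ splits into a full-rank part $u$ and a remainder $y=Fu$. Cao, Lindquist and Picci showed that $F$ may be unstable for every choice of $u$. We ask whether the process can nevertheless be generated by an internally stable network of *stable* links, with no self-loops or algebraic loops and with noise entering only at $u$. For every proper $F$ we give a necessary and sufficient condition. If $p-m=1$, then $F$ must be stable. If $p-m=2$, the real unstable poles must obey a parity law, and on an open set of processes this law fails for every choice of $u$. If $p-m\ge3$, such a network exists for generic $F$. For generic unstable $F$, with the links to and from $u$ left free, we also determine exactly which graphs on the $y$-nodes can be used, and we bound the order of strictly causal links from above and below.

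**Index Terms.** Rank-deficient processes, dynamic networks, stability, coprime factorization, parity interlacing.

## I. Introduction

Processes with singular spectral densities occur as latent parts of dynamic factor models [8] and as node signals of networks with fewer noise sources than nodes [6], [7]. Their components are tied by exact dynamic relations [1], [5]. This paper concerns the stability of the filters needed to express these relations.

Let $\zeta$ be a real stationary process of dimension $p$ with a rational spectral density $\Phi$ of rank $m$, where $1\le m<p$, and set $q=p-m$. A *selection* is a choice of $m$ components forming a full-rank process $u$. The other $q$ components form $y$. Cao, Lindquist and Picci [1] represent $\zeta$ by the feedback model

$$
y=Fu,\qquad u=Hy+r,\qquad F=\Phi_{yu}\Phi_u^{-1}. \tag{1}
$$

Answering a question of Deistler, they exhibit a process for which no selection makes $F$ stable. They also interpret (1) as a dynamic network

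$$
\zeta=M\zeta+\begin{bmatrix}r\\0\end{bmatrix},\qquad
\zeta=\begin{bmatrix}u\\y\end{bmatrix},\qquad
M=\begin{bmatrix}E&H\\N&L\end{bmatrix}, \tag{2}
$$

with $E=0$, $L=0$ and $N=F$. A general $M$ with zero diagonal is mentioned in [1, Sec. VI] but not pursued, and the later papers [2]–[4] build on (1).

In network identification, however, the links $M_{ij}$ are normally required to be stable [6, Def. 2], [7]. When $F$ is unstable, (1) lies outside that model class. Must the process itself lie outside it? A loop of stable links can be unstable, so the unstable poles of $F=(I-L)^{-1}N$ might be produced by loops among the noise-free nodes.

We settle this question for networks without algebraic loops. Each $y_i$ must clearly be a stable causal function of the other components of $\zeta$. The difficulty is to choose these $q$ relations so that their interconnection has no unstable modes other than those of $F$. Theorem 1 shows that this is always possible unless $q=2$, where a sign condition on the pole directions appears. The only other obstruction is the classical parity interlacing property, which is needed only when $m=1$. Theorem 2 explains the exceptional case. For generic unstable $F$ and any prescribed graph on the $y$-nodes, the sign condition is needed exactly between the nodes that lie on every cycle of the root component.

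Factorizations $(I-L)^{-1}N$ with zero diagonal in $L$ are the dynamical structure functions of [9]. The stable factorizations in [10] keep dynamics on the diagonal. In [11, Remark II.10] the diagonal is removed by dividing each row by its diagonal entry, which in general destroys stability. Structured state-space realizations are studied in [12], without stability of the individual parts. The work closest in method is that on strong stabilization [13], [14] and its decentralized version [15]. We use the theorem of [13], and we borrow from decentralized control [15], [16] the idea of choosing all channels but one generically. The parity conditions of [13], [15] involve blocking zeros, whereas ours involves pole directions and can fail when $F$ has no finite zeros at all. To our knowledge, neither this condition nor the graph criterion has appeared before.

The paper is organized as follows. Section II defines the models, and Section III reduces the problem to the block $L$. Section IV gives the existence criterion and Section V the graph criterion. Section VI contains an explicit procedure and the order bounds. Examples and conclusions follow in Sections VII and VIII. The longer proofs are in the appendix.

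## II. Network Representations

We write transfer functions in the delay variable $s=z^{-1}$, and a prime denotes transposition. Let $\bar{\mathbb D}$ be the closed unit disc, and let $\mathcal S$ be the ring of real rational functions with no poles in $\bar{\mathbb D}$. Its elements are called *stable*, so stability includes causality.

The ring $\mathcal S$ is a principal ideal domain [14]. Its *units* are the elements with no zeros in $\bar{\mathbb D}$, and finitely many elements with no common zero there generate $\mathcal S$. A square stable matrix is *unimodular* if its determinant is a unit. Unless otherwise stated, zeros are taken in $\bar{\mathbb D}$. We shall often use the fact that a unit equal to $1$ at $s=0$ is positive on $[-1,1]$.

**Definition 1.** A representation (2) is a *stable network model* if

1. $M$ is stable and has zero diagonal;
2. $I-M$ is unimodular, i.e., the network is internally stable;
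3. the graph of $M(0)$ has no directed cycle, i.e., there is no algebraic loop.

By 3), all principal minors of $I-M(0)$ equal one. Hence $y=(I-L)^{-1}Nu$, so $u$ must have full rank and $F$ must be proper (finite at $s=0$). From now on we fix a selection with proper $F$.

Let $z_1,\dots,z_\nu$ be the poles of $F$ in $|z|\ge1$, repeated according to McMillan multiplicity, and put $s_k=1/z_k$. There is a left coprime factorization over $\mathcal S$ [14], which we normalize so that

$$
F=D_0^{-1}N_0,\qquad D_0(0)=I,\qquad \det D_0=\delta(s):=\prod_{k=1}^{\nu}(1-z_ks). \tag{3}
$$

A *denominator* of $F$ is a matrix $UD_0$ with $U$ unimodular. A component $\zeta_i$ is *recoverable* if $\zeta_i=\sum_{j\ne i}a_j\zeta_j$ for some $a_j\in\mathcal S$.

**Lemma 1.** A stable row annihilates $\zeta$ if and only if it equals $a\,[-N_0\ \ D_0]$ for a stable row $a$. Hence $\zeta_i$ is recoverable if and only if column $i$ of $[-N_0\ \ D_0]$ vanishes nowhere in $\bar{\mathbb D}$.

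*Proof.* The process $dy-nu$ has spectral density $(dF-n)\Phi_u(dF-n)^*$, so it vanishes exactly when $dF=n$. This means $[-n\ \ d]=a[-N_0\ \ D_0]$ with $a=dD_0^{-1}$. The row $a$ is stable because $[-N_0\ \ D_0]$ has a stable right inverse. Finally, entry $i$ of such a row can be made equal to $1$ exactly when the entries of column $i$ generate $\mathcal S$. ∎

**Definition 2.** $F$ is *regular* if $\nu\ge1$ and each $\ker D_0(s_k)$ is a line spanned by a vector with no zero entry. This vector is the *pole direction* at $s_k$.

At a simple zero of $\delta$, the kernel is the range of the residue of $F$. Thus an unstable $F$ is regular whenever its unstable poles are simple and occur in every row.

**Lemma 2.** Let $F$ be regular. There is a $v\in\mathcal S^q$, with $v(s_k)$ spanning $\ker D_0(s_k)$ for all $k$, such that a stable matrix $D$ is a denominator if and only if

$$
Dv\equiv0\pmod\delta\qquad\text{and}\qquad \det D/\delta\ \text{ is a unit}. \tag{4}
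$$

*Proof.* Since the kernels are lines, the Smith form gives $D_0=U\operatorname{diag}(1,\dots,1,\delta)T^{-1}$ with $U$ and $T$ unimodular. Let $v$ be the last column of $T$. Then $DD_0^{-1}$ is stable exactly when $\delta$ divides $Dv$, and its determinant is $\det D/\delta$. ∎

The parity conditions refer to the set

$$
X=\{s\in[-1,1]:\delta(s)\le0\},
$$

whose connected components we call *critical intervals*.

**Definition 3.** Let $F$ be regular. Two nodes $i,j$ of $y$ are *coherent* if, in each critical interval, $v_i(s_k)v_j(s_k)$ has the same sign at all zeros $s_k$ of $\delta$ in that interval.

For simple poles the test is as follows. List the positive unstable poles by decreasing modulus, and pair the first with the second, the third with the fourth, and so on. Do the same for the negative ones. The product $v_iv_j$ must have the same sign at the two poles of each pair.

We also need the condition

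**(P)** either $m\ge2$, or $m=1$ and $N_0$ vanishes nowhere on $X$.

The points where $N_0$ vanishes are the blocking zeros of $F$. For $m=1$, (P) is therefore the parity interlacing property [13] of the plant $sF$.

## III. How to Close the Loop

We first show that, apart from (P), the problem depends only on $L$. The proof uses Lemmas 5 and 6 of Appendix A.

**Lemma 3.** If (2) is a stable network model, then $I-L$ is a denominator and (P) holds. Conversely, suppose that (P) holds, that $L$ has zero diagonal, that $L(0)=0$, and that $I-L$ is a denominator. Then $L$ is the lower right block of a stable network model with $E(0)=0$ and $H(0)=0$.

*Proof.* In a stable network model, Lemma 1 gives $[-N\ \ I-L]=U[-N_0\ \ D_0]$ with $U$ stable. The left side has full row rank on $\bar{\mathbb D}$, so $U$ is unimodular. If $m=1$ and $N_0(s)=0$ for some $s\in[-1,1]$, then

$$
\det(I-M(s))=\det U(s)\,\delta(s).
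$$

Both determinants are units equal to $1$ at the origin. Hence $\delta(s)>0$, which proves (P).

For the converse, set $D=I-L$ and $N=DF$. We construct the rows $R_i$ of $R=I-M$, the last $q$ of which are $[-N\ \ D]$. For $i\le m$ we take $R_i=e_i'+sc_i$, where the row $c_i$ has $i$th entry zero. Then $R(0)$ is unit lower triangular, so there is no algebraic loop.

For $i=m,m-1,\dots,2$ in turn, we choose a real constant $c_i$ so that $R_i,\dots,R_p$ are independent throughout $\bar{\mathbb D}$. Consider any $s\neq0$ at which $R_{i+1},\dots,R_p$ are finite and independent. The map $c_i\mapsto R_i(s)$ is an affine bijection from $\mathbb C^{p-1}$ onto the hyperplane $\{x:x_i=1\}$. This hyperplane meets the span of the later rows in dimension at most $p-i-1\le p-3$. By Lemma 6, a dense set of real $c_i$ will do. If $m\ge2$, we also make the first entry of $c_2$ nonzero.

Let $\kappa$ be the vector of cofactors of the first row. It vanishes nowhere in $\bar{\mathbb D}$, $\kappa_1(0)=1$, and $R_i\kappa=0$ for $i\ge2$. Put $g=\gcd(\kappa_2,\dots,\kappa_p)$. As $c_1$ ranges over the stable rows with first entry zero, $\det R$ ranges over $\kappa_1+sg\mathcal S$. The functions $\kappa_1$ and $sg$ have no common zero.

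If $g(s)=0$ with $s\ne0$, then the first entries of $R_2(s),\dots,R_p(s)$ all vanish. For $m\ge2$ the choice of $c_2$ excludes this. For $m=1$ it means $N(s)=0$, and if $s$ is real, (P) gives $\kappa_1(s)=\det D(s)>0$. Thus $\kappa_1$ is positive at all real zeros of $sg$. By Lemma 5, some $c_1$ makes $\det R$ a unit. ∎

## IV. Existence of Stable Network Models

**Theorem 1.** Let $\Phi$ be rational, and fix a selection with proper $F$. A stable network model exists if and only if

- (a) every component of $y$ is recoverable;
- (b) if $q=2$ and $F$ is unstable, the two nodes of $y$ are coherent;
- (c) condition (P) holds.

In that case $E$, $H$ and $L$ can be taken strictly causal.

*Proof.* See Appendix C. ∎

For $q=1$, (a) says that $F$ is stable, so no choice of links repairs the two-dimensional counterexample of [1]. For $q=2$, (a) says that neither column of $D_0(s_k)$ is zero. An unstable $F$ is then regular, so (b) is meaningful. For $q\ge3$ and $m\ge2$, (a) is the only condition.

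**Corollary 1.** Let $q\ge3$ and $F=F_0+sC(I-sA)^{-1}B$, with a fixed state dimension. For all $(A,B,C,F_0)$ outside a proper algebraic subset, a stable network model exists.

*Proof.* Outside such a subset, the eigenvalues of $A$ are simple and are poles of every entry of $F$, and the numerators of $F_{11}$ and $F_{21}$ have no common root. The second property gives (P). By the first, $F$ is stable or regular, so no kernel of $D_0$ contains a coordinate vector. Lemma 1 then gives (a). ∎

We can now answer the network version of Deistler's question.

**Corollary 2.** Let $m\ge2$ and $q\ge3$. Some selection admits a stable network model if and only if the one-step prediction errors of the nonrecoverable components, given the past of $\zeta$, are linearly independent.

*Proof.* Let $W$ be the $p\times m$ minimum-phase spectral factor, with blocks $W_u$ and $W_y$. The prediction error is $W(0)w(t)$, where $w$ is normalized white noise and $W(0)$ has rank $m$ [17]. If $W_u(0)$ is nonsingular, then $u$ has full rank and $F=W_yW_u^{-1}$ is proper. Conversely, if $F$ is proper, then $W_y(0)=F(0)W_u(0)$, so $W_u(0)$ has rank $m$.

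By Theorem 1, we therefore need a row basis of $W(0)$ containing the rows of all nonrecoverable components. Such a basis exists exactly when those rows are independent. ∎

## V. Network Topologies

Let $\mathcal G$ be a directed graph without self-loops on the $q$ nodes of $y$. We say that $L$ is *supported on* $\mathcal G$ if $L_{ij}=0$ unless $j\to i$ is an edge. The other blocks of $M$ are left free.

A *root* is a node from which every other node can be reached. The roots, if there are any, form a strongly connected component with no incoming edge. A *bottleneck* is a root that lies on every directed cycle of this component.

The next lemma shows where coherence comes from. A subscript $V$ denotes restriction to the index set $V$, and an empty minor equals one.

**Lemma 4.** Let $F$ be regular, and let $D=I-L$ come from a stable network model. Let $V$ be a set of nodes such that $\det D_V/\delta$ is a unit and $D_Vv_V\equiv0\pmod\delta$. Let $i\ne j$ belong to $V$. If the principal minors of $D$ on $V\setminus\{i\}$, $V\setminus\{j\}$ and $V\setminus\{i,j\}$ are units, then $i$ and $j$ are coherent.

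*Proof.* Form the Schur complement of $D_{V\setminus\{i,j\}}$ in $D_V$. It is a stable $2\times2$ matrix that annihilates $(v_i,v_j)'$ at each $s_k$. Its diagonal entries are ratios of the given minors, hence units. Dividing each row by its diagonal entry yields a stable matrix

$$
\begin{bmatrix}1&-a\\-b&1\end{bmatrix},\qquad 1-ab=\delta\omega,
$$

where $\omega$ is a unit. All principal minors of $D(0)$ equal one, so $\omega(0)=1$ and $\omega>0$ on $[-1,1]$. Hence $ab\ge1$ on $X$, and $a$ has constant sign on each critical interval. Since $a(s_k)=v_i(s_k)/v_j(s_k)$, the lemma follows. ∎

**Theorem 2.** Let $F$ be regular and satisfy (P). There is a stable network model with $L$ supported on $\mathcal G$ if and only if $\mathcal G$ has at least two roots and its bottlenecks are pairwise coherent. In that case $E$, $H$ and $L$ can be taken strictly causal.

*Proof.* See Appendix B. ∎

**Corollary 3.** A graph $\mathcal G$ supports a stable network model for every regular $F$ satisfying (P) if and only if it has at least two roots and at most one bottleneck. Such graphs exist exactly when $q\ge3$, and their least number of edges is $q+1$.

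*Proof.* Given $i\ne j$, let the first column of $F$ be $n(s)/((1-2s)(1-3s))$, with $n_i=2-5s$ and all other $n_l=1$. Let the other columns be zero. This $F$ is regular and satisfies (P), and it arises from a process with $u=\delta w$. The nodes $i$ and $j$ are not coherent. The first claim now follows from Theorem 2.

If there are two roots, every node has an incoming edge. With only $q$ edges, the roots form a single cycle and are all bottlenecks. So at least $q+1$ edges are needed, which forces $q\ge3$. The graph with edges

$$
1\to i\quad(i=2,\dots,q),\qquad 2\to1,\qquad3\to1 \tag{5}
$$

has $q+1$ edges, three roots and one bottleneck. ∎

Although coherence is not needed for existence when $q\ge3$, it decides whether all smaller groups of $y$-nodes can be stable in isolation.

**Theorem 3.** Let $q\ge2$, and let $F$ be regular and satisfy (P). The following are equivalent.

1. All nodes of $y$ are pairwise coherent.
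2. There is a stable network model with $L$ supported on a directed ring through all $q$ nodes.
3. There is a stable network model in which every proper principal submatrix of $I-L$ is unimodular.

*Proof.* Theorem 2 shows that 1) implies 2). On a ring all proper principal minors equal one, so 2) implies 3). Under 3), Lemmas 2 and 3 show that Lemma 4 applies to every pair with $V=\{1,\dots,q\}$, which gives 1). ∎

## VI. Determining $L$ Explicitly

On the graph (5), the construction needs only interpolation and one polynomial equation. Let $F$ be regular, let $q\ge3$, and put $\tau=z_1+\dots+z_\nu$.

**Procedure 1.**

1. For $i=2,\dots,q$, find the real polynomial $\beta_i$ of degree less than $\nu$ with $s\beta_iv_1\equiv v_i\pmod\delta$.
2. Add a real multiple of $\delta$ to $\beta_3$ so that $\beta_2$ and $\beta_3$ have no common root in $\mathbb C$.
3. Put $\ell=\lfloor|\tau|\rfloor+1$ and $\omega=(1+\tau s/\ell)^\ell$. Solve
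$$
\alpha_2\beta_2+\alpha_3\beta_3=(1-\delta\omega)/s^2,\qquad \deg\alpha_3<\deg\beta_2,
$$
for real polynomials $\alpha_2,\alpha_3$.
4. Set $L_{i1}=s\beta_i$, $L_{12}=s\alpha_2$ and $L_{13}=s\alpha_3$. All other entries are zero.

**Theorem 4.**

1. If $F$ is regular and satisfies (P), and $q\ge3$, then Procedure 1 yields the block $L$ of a stable network model. Its entries are polynomials vanishing at $0$, and their degrees sum to at most $(q+1)\nu+|\tau|$.
2. For any proper unstable $F$ and any stable network model with $L(0)=0$, the McMillan degree of $L$ exceeds $(\nu+|\tau|)/2$.

*Proof.* Step 1 is possible because $sv_1$ is invertible modulo $\delta$. Since $\beta_2$ and $\delta$ have no common root, only finitely many multiples fail in Step 2. In Step 3, $\omega$ is a unit and $\delta\omega=1+O(s^2)$, so the right side is a polynomial.

We have $\det(I-L)=1-L_{12}L_{21}-L_{13}L_{31}=\delta\omega$. Rows $2,\dots,q$ of $(I-L)v$ vanish modulo $\delta$ by Step 1. Row 1 is then congruent to $\delta\omega v_1$, so it vanishes too. Lemmas 2 and 3 give the model.

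The entries $L_{i1}$ have total degree at most $(q-1)\nu+1$. Also $\deg L_{13}\le\nu-1$ and $\deg L_{12}\le\nu+\ell-1$. This proves 1).

For 2), let $L=sC(I-sA)^{-1}B$ be a minimal realization of order $n$. Then

$$
\det(I-L)=\frac{\det(I-s(A+BC))}{\det(I-sA)}.
$$

By Lemma 3 this is $\delta$ times a unit. So the eigenvalues of $A+BC$ are $z_1,\dots,z_\nu$ together with $n-\nu$ numbers of modulus less than one. The eigenvalues of $A$ also have modulus less than one. Since $L$ has zero diagonal, $\operatorname{tr}BC=\operatorname{tr}CB=0$. Equating the traces of $A$ and $A+BC$ gives $|\tau|<2n-\nu$. ∎

Under the hypotheses of 1) and for fixed $q$, the least order of a strictly causal $L$ is therefore $\nu+|\tau|$ up to constant factors. In particular, it cannot be bounded in terms of the degree of $F$ alone.

**Remark 1.** Generically two feedback links suffice. If $\delta F_{11}$ and $\delta F_{21}$ have no common zero, solve $h_1\delta F_{11}+h_2\delta F_{21}=(\delta-1)/s$ in $\mathcal S$. Take $E=0$, and let $H_{11}=sh_1$ and $H_{12}=sh_2$ be the only nonzero entries of $H$. Then $\det(I-M)=\det(I-L)\det(I-HF)=\omega$.

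## VII. Examples

In this section $w$ is scalar white noise, so $m=1$.

### A. Example 1: stable links without a stable selection

Let

$$
u=(1-4s^2)w,\qquad y_1=(1+3s)w,\qquad y_2=(3+4s)w.
$$

Each polynomial has a zero in the open disc that the others lack, so all three selections give an unstable $F$. Nevertheless,

$$
\begin{aligned}
u(t)&=-\tfrac{12}{5}y_1(t-1)+\tfrac45y_2(t-1)+w(t),\\
y_1(t)&=u(t)+y_2(t-1),\\
y_2(t)&=3u(t)+4y_1(t-1)
\end{aligned}
$$

is a stable network model, with $\det(I-M)=1$. The poles $z=\pm2$ of $F$ come from the loop between $y_1$ and $y_2$.

### B. Example 2: the parity obstruction

Let $\zeta_i=f_iw$, where

$$
f_1=(1-8s)(1-6s)(1-3s),\quad f_2=(1-7s)(1-5s),\quad f_3=(1-4s)(1-2s).
$$

These polynomials are pairwise coprime, so every component is recoverable. For $u=\zeta_i$ we have $\delta=f_i$, and the pole directions are the values of the other two polynomials.

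| Selection | A critical interval | Zeros of the other two polynomials in it |
|---|---|---|
| $u=\zeta_1$ | $[1/8,\,1/6]$ | $1/7$ |
| $u=\zeta_2$ | $[1/7,\,1/5]$ | $1/6$ |
| $u=\zeta_3$ | $[1/4,\,1/2]$ | $1/3$ |

In each case the product of the other two polynomials changes sign exactly once, so coherence fails. By Theorem 1, no selection admits a stable network model. The order of the seven simple zeros persists under small changes of the coefficients, so the same holds on an open set of processes.

Now append a duplicate component $\zeta_4=\zeta_3$. There is still no selection with stable $F$. But now $q=3$ and all components are recoverable, which by Lemma 1 also gives (P). Hence each of the four selections admits a stable network model.

### C. Example 3: Procedure 1

Let $\delta=(1-2s)(1-3s)(1+5s)=1-19s^2+30s^3$ and

$$
u=\delta w,\qquad y_1=(1+\delta)w,\qquad y_2=s(2-5s)w,\qquad y_3=sw.
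$$

We may take $v=(1,\ s(2-5s),\ s)'$. The entry $v_2$ changes sign in the critical interval $[1/3,1/2]$, so no ring through the three nodes can be used.

Procedure 1 gives $\beta_2=2-5s$, $\beta_3=1$ and $\omega=1$. From $19-30s=6\beta_2+7\beta_3$ we obtain

$$
y_1=6s\,y_2+7s\,y_3+2u,\qquad y_2=s(2-5s)(y_1-u),\qquad y_3=s(y_1-u).
$$

Closing the loop by $u=-6s\,y_2-7s\,y_3+w$ gives $\det(I-M)=1$. Theorem 3 predicts an unstable proper subnetwork, and indeed the principal minor of $I-L$ on $\{1,3\}$ is $1-7s^2$.

## VIII. Conclusion

Instability of every deterministic relation in a rational low rank process does not by itself force unstable links. With at least three noise-free nodes, loops of stable links generically produce the unstable poles, and two loops suffice. For regular $F$, a parity law binds exactly the bottleneck nodes of the chosen graph. With two noise-free nodes and unstable $F$, both nodes must be bottlenecks, which is why that case is exceptional.

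The existence criterion covers all proper rational $F$. The graph criterion assumes regularity and leaves the links to and from $u$ free. We have not treated constraints on those links.

## Appendix

### A. Some lemmas

The first lemma is the theorem of Youla, Bongiorno and Lu [13]. For this formulation see [14, Chs. 2–3].

**Lemma 5.** Let $f,g\in\mathcal S$ have no common zero in $\bar{\mathbb D}$. There is an $h\in\mathcal S$ making $f+gh$ a unit if and only if $f$ has the same sign at all zeros of $g$ in $[-1,1]$.

In the next lemma dimensions are complex, and a set of negative dimension is empty.

**Lemma 6.** Let $\Omega\subset\mathbb C$ have finite complement, and let $Z$ be an algebraic subset of $\Omega\times\mathbb C^k$. Suppose $\dim Z\le k-1$, which holds if every fibre over $\Omega$ has codimension at least two. Then for a dense set of $c\in\mathbb R^k$, no point $(s,c)$ lies in $Z$.

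*Proof.* The Zariski closure of the projection of $Z$ to $\mathbb C^k$ has dimension at most $k-1$. It therefore lies in the zero set of a nonzero polynomial, which contains no open subset of $\mathbb R^k$. ∎

**Lemma 7.** Let $\Pi(s,x_1,\dots,x_n)$ be a real polynomial of degree at most one in each $x_i$. Suppose that

1. $\Pi(s,\cdot)\not\equiv0$ for each $s\in\bar{\mathbb D}$;
2. $\Pi(s,\xi(s))\neq0$ on $[-1,1]$ for some continuous $\xi:[-1,1]\to\mathbb R^n$.

Then $\Pi(s,x(s))$ is a unit for some $x\in\mathcal S^n$.

*Proof.* Factor $\Pi$ into real irreducible polynomials. Each $x_i$ occurs in at most one factor, and every factor inherits both hypotheses. Factors depending only on $s$ are units. We may thus assume that $\Pi=A+Bx_n$ is irreducible, with $A,B\in\mathbb R[s,x_1,\dots,x_{n-1}]$ and $B\ne0$.

Then $A$ and $B$ are coprime, also over $\mathbb C$, so their common zero set in $\mathbb C^n$ has dimension at most $n-2$. Let $\pi$ be a real polynomial vector uniformly close to $(\xi_1,\dots,\xi_{n-1})$ on $[-1,1]$. By Lemma 6 there is an arbitrarily small $c\in\mathbb R^{n-1}$ such that

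$$
a(s)=A(s,\pi(s)+c),\qquad b(s)=B(s,\pi(s)+c)
$$

have no common zero. If the approximation is close enough and $c$ is small enough, $a+b\xi_n$ has no zero on $[-1,1]$ and hence has constant sign there. Then $a$ has that sign at all zeros of $b$ in $[-1,1]$, and Lemma 5 supplies $x_n$. ∎

Now let $\mathcal G$ be strongly connected with at least two nodes. Let $\mathcal L$ be the space of real matrices supported on $\mathcal G$, and put $P(x)=\det(I-x)$. Fix $J\in\mathcal L$ with positive weights on all edges and all row sums equal to one. By the Perron–Frobenius theorem [18, Ch. 8], $\chi(t)=P(tJ)$ satisfies

$$
\chi>0\ \text{ on }[0,1),\qquad\chi(1)=0,\qquad \frac{d\chi}{dt}(1)<0. \tag{6}
$$

Let $\mathcal N$ be the connected component of $\{x\in\mathcal L:P(x)<0\}$ that contains $tJ$ for $t$ slightly above $1$. For a vector $a$ with no zero entry, write

$$
x^a=\operatorname{diag}(a)\,x\,\operatorname{diag}(a)^{-1}.
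$$

**Lemma 8.** If $a$ is real and has the same sign at all bottlenecks, then $\mathcal N^a=\mathcal N$.

*Proof.* The maps $x\mapsto x^a$ preserve $P$, so they permute the components of $\{P<0\}$. Positive vectors $a$ form a connected group and so fix each component. Moreover, $a$ and $-a$ act alike. It remains to treat a change of sign at a single node $i$ that is not a bottleneck.

Let $K$ be the zero-one matrix of a directed cycle avoiding $i$. For $0\le\theta\le1$, let $x_\theta$ be $(1-\theta)K+\theta J$ divided by its spectral radius. Then $1$ is an algebraically simple eigenvalue of $x_\theta$. For $\theta>0$ this follows from the Perron–Frobenius theorem. For $\theta=0$ it follows from $P(tK)=1-t^l$, where $l$ is the length of the cycle.

Thus $P(tx_\theta)$ vanishes at $t=1$ with negative $t$-derivative. By compactness there is an $\eta>0$ such that $P(tx_\theta)<0$ for $1<t\le1+\eta$ and all $\theta$. Hence $tK\in\mathcal N$ for these $t$. The change of sign at $i$ fixes $tK$, so it maps $\mathcal N$ to itself. ∎

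### B. Proof of Theorem 2

*Necessity.* By Lemmas 2 and 3, $D=I-L$ satisfies (4). Let $V$ be a strongly connected component with no incoming edge. Then $D_Vv_V\equiv0\pmod\delta$. The entries of $v$ are invertible modulo $\delta$, so multiplication by the adjugate shows that $\delta$ divides $\det D_V$.

The determinant of $D$ is the product of the determinants of its strongly connected components, and it equals $\delta$ times a unit. Since $\delta$ is not a unit, there is only one such $V$, and $\det D_V/\delta$ is a unit. Therefore $V$ is the set of roots. It has at least two nodes, because $D$ has unit diagonal.

Deleting a bottleneck from $V$ leaves an acyclic graph, on which all principal minors of $D$ equal one. By Lemma 4, any two bottlenecks are coherent.

*Sufficiency.* By Lemmas 2 and 3, it is enough to find a stable $L$, supported on $\mathcal G$ and with $L(0)=0$, such that $I-L$ satisfies (4).

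*Step 1: the nodes that are not roots.* Grow a spanning forest outward from the set of roots. Give each other node $i$ a single incoming link, from its parent $j$, choosing a real polynomial $L_{ij}$ with

$$
L_{ij}(0)=0,\qquad L_{ij}v_j\equiv v_i\pmod\delta.
$$

These rows satisfy the congruence in (4) and contribute a factor $1$ to the determinant. It remains to achieve (4) on the root component, with $v$ restricted to it. So we may assume that $\mathcal G$ is strongly connected, and we use the notation of Lemma 8.

*Step 2: the congruence.* Choose a real polynomial matrix $L^0$, supported on $\mathcal G$, with

$$
L^0(0)=0,\qquad L^0_{ij}v_j\equiv J_{ij}v_i\pmod\delta. \tag{7}
$$

The rows of $J$ sum to one. Hence every $L=L^0+s\delta x$, with $x$ stable and supported on $\mathcal G$, satisfies $(I-L)v\equiv0\pmod\delta$ and $L(0)=0$.

Modulo $\delta$, the matrix $L^0$ is similar to $J$, and $P(J)=0$. Therefore

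$$
\Pi(s,x)=P\big(L^0(s)+s\delta(s)x\big)/\delta(s)
$$

is a real polynomial, of degree at most one in each edge variable. We must make it a unit, so we verify the hypotheses of Lemma 7.

*Step 3: the first hypothesis.* If $s\delta(s)\ne0$, some complex $x$ makes the argument of $P$ zero, and then $\Pi=1/\delta(s)$. At $s=0$ we have $\Pi=1$. At $s=s_k$, the gradient of $\Pi$ in $x$ is $s_k\nabla P(J^{v(s_k)})$. This is nonzero because $P(tJ^{v(s_k)})=\chi(t)$ has a simple zero at $t=1$.

*Step 4: the second hypothesis.* We construct a continuous path $\Lambda:[-1,1]\to\mathcal L$. Take small disjoint closed intervals that are neighborhoods, relative to $[-1,1]$, of $0$ and of the distinct real zeros of $\delta$. Near $0$, put $\Lambda=0$. Near a zero of $\delta$, put

$$
\Lambda(s)=(1-\delta(s))\,J^{v(s)}. \tag{8}
$$

If the neighborhoods are small enough, the entries of $v$ keep their signs near each zero. By (6), the ratio $P(\Lambda)/\delta=\chi(1-\delta)/\delta$ extends there to a positive continuous function.

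On each remaining gap, $\delta$ has constant sign. We extend $\Lambda$ so that $P(\Lambda)$ has the same sign.

- If the gap reaches $1$ or $-1$, only one endpoint value is prescribed, and we keep $\Lambda$ constant.
- On an interior gap with $\delta>0$, both endpoint values have the form $tJ^a$ with $0\le t<1$. We join them along rays through the origin, where $P>0$ by (6).
- An interior gap with $\delta<0$ lies between two zeros $s_k,s_l$ in the same critical interval. Its endpoint values belong to $\mathcal N^{v(s_k)}$ and $\mathcal N^{v(s_l)}$. By coherence, $v_i(s_l)/v_i(s_k)$ has the same sign at all bottlenecks $i$, so these two components coincide by Lemma 8. We join the endpoint values by a path in this connected open set.

By (7) and (8), the function

$$
\xi(s)=\frac{\Lambda(s)-L^0(s)}{s\,\delta(s)}
$$

has removable singularities at $0$ and at the real zeros of $\delta$. It is thus continuous on $[-1,1]$, and $\Pi(s,\xi(s))=P(\Lambda(s))/\delta(s)>0$ throughout. Lemma 7 now gives the required $x$. ∎

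### C. Proof of Theorem 1

*Necessity.* Condition (a) follows from the last $q$ rows of (2), and (c) follows from Lemma 3. If $q=2$ and $F$ is unstable, (a) makes $F$ regular. Theorem 2, applied to the cycle on two nodes, then gives (b).

*Sufficiency.* If $F$ is stable, take $N=F$ and all other blocks zero. By (a), this covers $q=1$. If $q=2$ and $F$ is unstable, apply Theorem 2 to the cycle on two nodes.

Now let $q\ge3$, and let $d_1,\dots,d_q$ be the columns of $D_0$. By Lemma 3, it suffices to find a unimodular $U$ with $U(0)=I$ whose rows satisfy $U_id_i=1$. We can then take $L=I-UD_0$.

By (a) and Lemma 1, there are stable rows $b_i$ with $b_id_i=1$. Put $a_i=e_i'+(1-e_i'd_i)b_i$. Then $a_id_i=1$, and $a_i(0)=e_i'$ because $d_i(0)=e_i$. For any stable rows $c_i$, the rows

$$
U_i=a_i+s\,c_i(I-d_ia_i)
$$

satisfy $U_id_i=1$ and $U_i(0)=e_i'$. It remains to make $\det U$ a unit.

We first choose real constant rows $c_1,\dots,c_{q-1}$ so that, at every $s\in\bar{\mathbb D}\setminus\{0\}$,

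$$
U_1,\dots,U_{q-1}\ \text{ are independent},\qquad (U_1d_q,\ U_2d_q)\ne(0,0). \tag{9}
$$

Let $\Omega$ be the set of nonzero $s\in\mathbb C$ at which all $a_i$ and $d_i$ are finite. For $s\in\Omega$, the map $c_i\mapsto U_i(s)$ is an affine surjection from $\mathbb C^q$ onto the hyperplane $\mathcal H_i=\{x:xd_i(s)=1\}$. By Lemma 6, it is enough to show that (9) fails on a set of codimension at least two in $\mathcal H_1\times\dots\times\mathcal H_{q-1}$.

If the rows are dependent, some $U_i$ with $i\le q-1$ lies in the span of the preceding ones. Since $0\notin\mathcal H_i$, that span meets $\mathcal H_i$ in dimension at most $i-2\le q-3$. As $\dim\mathcal H_i=q-1$, the codimension is at least two.

Next, $d_q(s)\ne0$, and a nonzero linear functional cannot vanish on a whole hyperplane that misses the origin. So each of the equations $U_1d_q=0$ and $U_2d_q=0$ defines a proper affine subset, possibly empty, of its own factor. Both factors are present because $q\ge3$. The codimension is again at least two, and (9) can be achieved.

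Finally, let $\kappa$ be the vector of cofactors of the last row of $U$. Then

$$
\det U=a_q\kappa+s\,c_q\tilde\kappa,\qquad\tilde\kappa=\kappa-d_q\,(a_q\kappa).
$$

Suppose $\tilde\kappa(s)=0$ at some $s\in\bar{\mathbb D}\setminus\{0\}$. By the first part of (9), $\kappa(s)\ne0$, so $\kappa(s)$ is a nonzero multiple of $d_q(s)$. Since $U_1\kappa=U_2\kappa=0$, this contradicts the second part of (9).

Let $g$ be the greatest common divisor of the entries of $\tilde\kappa$. We have shown that the only zero of $sg$ is $s=0$, where $a_q\kappa=1$. As $c_q$ ranges over the stable rows, $\det U$ ranges over $a_q\kappa+sg\mathcal S$. By Lemma 5, this set contains a unit. ∎
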